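# The Cost of Black-Box Importance Sampling for Rare Chance Constraints and Quantile Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an efficient importance sampler is available for the failure probability of every decision. We ask how many calls to these samplers are needed to optimize under a rare chance constraint, or to minimize an extreme quantile. The setting has $d$ decision variables, convex Lipschitz costs and scenario losses, and a distribution accessible only by simulation. The output must compete with the best decision of risk $p$, but is allowed risk $\alpha p$ and a numerical tolerance $\tau$. Let $\beta=\alpha/(\alpha-1)$.

When likelihood ratios are bounded by a constant multiple (at least two) of the probability being estimated, and $p$ and $\tau$ are small enough, we prove that the worst-case number of calls is $\beta^d$, up to factors polynomial in $d$, $\beta$ and $\log(1/\tau)$. The lower bound covers all algorithms and holds for the Value-at-Risk of a linear portfolio. For $p=e^{-\lambda d}$, fixed $\alpha$ and suitably small $\tau$, the exponential rate is exactly $\min\{\log\beta,\lambda\}$. Thus, beyond an explicit dimension, even zero-variance samplers do not improve the exponent of crude Monte Carlo. If only the relative variance is bounded, we obtain the upper bound with base $\beta+1/(4(\alpha-1)^2)$.

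## 1. Introduction

A chance-constrained program seeks the cheapest decision whose failure probability is at most a prescribed level $p$. Minimizing a quantile of a random loss, such as the Value-at-Risk (VaR) of a portfolio, is a special case, and so is estimating a quantile. In reliability and risk management $p$ is tiny, and crude Monte Carlo needs on the order of $1/p$ draws to observe one failure.

Importance sampling (IS) often removes this difficulty for a fixed decision. In optimization it meets the circularity identified by He, Jiang, Lam and Fu (2021): the right sampler depends on the unknown solution. They propose to regard the family of samplers as a black box, and to convert it by adaptation into a method for the inverse problem. For problems with a unique, well-separated root, their methods attain the asymptotic variance of a sampler tuned to that root.

This leaves a basic question open. **If every extreme quantile in a model can be estimated efficiently, can the smallest one be found efficiently?** A central limit theorem does not say how long it takes to reach the solution. Convex optimization does not settle the matter either, because the quantile of a convex loss need not be convex.

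We determine the worst-case cost of this conversion for convex Lipschitz losses in $d$ variables. We let the algorithm inflate the risk level from $p$ to $\alpha p$, grant it a numerical tolerance $\tau$, and write $\beta=\alpha/(\alpha-1)$.

1. **The conversion exists.** If the likelihood ratios are bounded relative to the probabilities they estimate, a global solution is found with $\beta^d$ calls, up to polynomial factors. The bound involves $p$ only through the quality of the samplers. A relative variance bound suffices with a somewhat larger base (Theorem 1).

2. **The base $\beta$ is optimal.** For small $p$ and $\tau$, every algorithm needs $\beta^d$ calls, up to polynomial factors. This holds for affine losses on a simplex, with likelihood ratios at most twice the probability being estimated (Theorem 2).

3. **In high dimension, perfect samplers do not help.** For fixed $\alpha$ and small $\tau$, once $\beta^d$ exceeds $1/p$ on the exponential scale, $p^{-1+o(1)}$ calls are needed even with zero-variance samplers. Crude Monte Carlo achieves the same (Theorem 3 and Corollary 1).

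For fixed $\alpha$, the worst-case sample size can therefore be polynomial in $d$, or free of $p$, but it cannot be polynomial in both $d$ and $\log(1/p)$. The obstruction is a lack of information, since our lower bounds allow unlimited computation.

Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the procedure and its guarantee, and Section 5 gives the lower bounds. Section 6 contains examples and Section 7 concludes. All proofs are in the appendices.

## 2. Related Work

The closest work is He et al. (2021), from which we take the black-box viewpoint and the question. Their minimax comparison is between adaptive and fixed samplers, in terms of asymptotic variance. Aolaritei et al. (2025) obtain oracle asymptotic variance for constrained convex problems while also learning the sampler. Lam and Meesena (2026) study finite sampling complexity for smooth convex objectives with efficient gradient estimators. They show that stochastic gradient descent has subexponential complexity from a safe start and can fail otherwise. Our problems are nonconvex, and our lower bounds apply to every algorithm. To our knowledge, neither the upper bound nor the lower bounds below were previously known.

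Other work makes rare chance constraints tractable by using distributional structure. See Barrera et al. (2016), Blanchet et al. (2020), Tong et al. (2020) and Choi et al. (2026), and the tutorial of Deo and Murthy (2023) on convex tail risks. Our results show that efficient estimation alone cannot replace such structure.

Our procedure builds on the scenario approach, and uses the feasibility bound of Campi and Garatti (2008). Repeated scenario programs have been used to bound optimal values (Nemirovski and Shapiro 2006, Luedtke and Ahmed 2008) and, with a validation step, to obtain feasibility (Calafiore 2017). We use the exponentially unlikely event that one program does both. To solve programs that are too large to generate, we combine the center-of-gravity method (Levin 1965, Newman 1965) with the Poisson representation of weighted samples (Maddison et al. 2014, Li and El Gamal 2018).

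Minimizing the number of violated linear constraints is computationally hard (Amaldi and Kann 1998), and an approximation factor of order $d/\log d$ appears for linear equations in Berman and Karpinski (2002). Those results do not bound simulation effort.

Our lower bounds borrow three devices: geometrically stretched grids (Bukh et al. 2011), random list-decodable codes (Elias 1957), and the moment curve (Gale 1963). The zero-one case of our guessing game also underlies lower bounds for exponential-time approximation (Esmer et al. 2022). It gives a smaller base than $\beta$, and Lemma 1 supplies the distribution that reaches $\beta$.

## 3. Problem Setting and Motivation

Let $X\sim P$ take values in a measurable space $\mathcal X$, and let $g(x,\theta)$ be a jointly measurable loss. Write

$$A(\theta,u)=\{x:g(x,\theta)>u\},\qquad \pi(\theta,u)=P(A(\theta,u)).$$

We consider

$$c^*=\min\{c(\theta):\theta\in\Theta,\ \pi(\theta,0)\le p\}.\tag{1}$$

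**Assumption 1.** The set $\Theta$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. The functions $c$ and $g(x,\cdot)$, $x\in\mathcal X$, are convex and 1-Lipschitz. Problem (1) is feasible.

A minimizer $\theta^*$ exists because $\pi(\cdot,0)$ is lower semicontinuous. Fix $\alpha>1$ with $\alpha p<1$, and fix $\tau\in(0,1)$. We call $\hat\theta\in\Theta$ an **$(\alpha,\tau)$-solution** if

$$c(\hat\theta)\le c^*+\tau,\qquad \pi(\hat\theta,\tau)\le\alpha p.$$

Throughout, $\beta=\alpha/(\alpha-1)$, and $C$ denotes a universal constant whose value may change.

**Example 1 (Quantile optimization).** Let $\mathrm{VaR}_p(\theta)=\inf\{u:\pi(\theta,u)\le p\}$, and suppose that its minimum lies in a known bounded interval. Minimizing $u$ subject to $P(g(X,\theta)-u>0)\le p$ is, after rescaling, an instance of (1) with $d+1$ variables. A solution satisfies

$$\mathrm{VaR}_{\alpha p}(\hat\theta)\le\min_\theta\mathrm{VaR}_p(\theta)+2\tau,$$

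where $\tau$ is measured in the original units. If there is no decision $\theta$, this is quantile estimation.

### 3.1 Black-Box Importance Samplers

A call to the black box at $(\theta,u)\in\Theta\times\mathbb R$ returns a fresh scenario $X$ and a weight $\ell\ge0$. The weight is the likelihood ratio multiplied by the indicator of $A(\theta,u)$.

**Assumption 2.** There are known $r\in[2,\infty]$ and $\kappa\ge1$ such that, for every $(\theta,u)$ and every measurable $S\subseteq\mathcal X$,

$$\mathbb E[\ell\,\mathbf 1\{X\in S\}]=P(S\cap A(\theta,u)),\qquad \|\ell\|_r\le\kappa\max\{\pi(\theta,u),p\}.$$

The case $r=2$ is the usual relative error condition, and $r=\infty$ bounds the likelihood ratio on the rare event. The **zero-variance black box** draws from $P(\cdot\mid A(\theta,u))$ and reports $\ell=\pi(\theta,u)$ exactly. If this probability is zero, it returns a fixed scenario with $\ell=0$. It satisfies Assumption 2 with $r=\infty$ and $\kappa=1$.

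### 3.2 A Worst-Case Measure of Sampling Effort

An algorithm knows $\Theta$, $c$, $g$ and the numerical parameters. It learns about $P$ only through calls, which it may choose adaptively and at random. A call is either a use of the black box or a crude draw from $P$. Computation is not charged.

Let $N^*$ be the smallest budget of calls with which some algorithm returns an $(\alpha,\tau)$-solution with probability at least $2/3$, on every instance satisfying Assumptions 1 and 2.

The benchmark is crude Monte Carlo. The next bound is a form of sampling and discarding (Campi and Garatti 2011), and we include a short proof for completeness.

**Proposition 1.** *Under Assumption 1, crude draws alone give*

$$N^*\le C\,\frac{d\beta^2}{\alpha p}\log\frac{2d\beta}{\alpha p}.$$

## 4. Adaptive Importance Sampling

### 4.1 Main Procedures

To see where $\beta^d$ comes from, draw a Poisson number of scenarios with mean $\Lambda$, and minimize the cost subject to all of them. With probability at least $e^{-\Lambda p}$, none excludes $\theta^*$, so the solution costs at most $c^*$. Its risk is then at most $p$ plus the mass of the other scenarios that it violates.

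The bound of Campi and Garatti makes this second term at most $(\alpha-1)p$ with probability roughly $e^{-\Lambda(\alpha-1)p}(\Lambda(\alpha-1)p)^d/d!$ or more. At $\Lambda=d/(\alpha p)$, the product of the two probabilities is of order $\beta^{-d}/\sqrt d$. We therefore repeat the experiment about $\beta^d$ times and test the results.

Each program has about $d/(\alpha p)$ constraints, so we generate only those requested by a cutting-plane method. Every scenario receives an arrival time in $[0,\Lambda]$, and we keep track of the part of $\mathcal X\times[0,\Lambda]$ already inspected.

Put $D=d+1$ and $\gamma=r/(r-1)$, with $\gamma=1$ if $r=\infty$. Define

$$\xi=\frac{\gamma(\alpha-1)}{1+\gamma(\alpha-1)},\qquad \Lambda=\frac{\xi D}{(\alpha-1)p},\qquad \omega=\frac{(\xi e^{1-\xi})^D}{2e\sqrt D},\qquad \zeta=\frac1{4D\beta},$$

$$T=\lceil3d\log(96/\tau^4)\rceil,\qquad W=2T+2D+2\log(4/\omega),\qquad n=(\kappa W)^\gamma(4T/\omega)^{\gamma-1}.$$

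Let $c_\tau(\theta)=c(\theta)+\tau\|\theta\|^2/2$. Volumes and centroids are taken in the affine hull of $\Theta$, which we may assume is not a single point.

**Algorithm 1 (One trial).** Set $G_1=\Theta$ and $E_0=\emptyset$. For $t=1,\dots,T$, as long as $G_t$ has positive volume:

1. Let $\theta_t$ be the centroid of $G_t$, and put $A_t=A(\theta_t,\tau/2)$.
2. Generate a unit-rate Poisson process $\{\Gamma_i\}$ on $[0,n]$. For each $i$, call the black box at $(\theta_t,\tau/2)$ to obtain $(X_i,\ell_i)$. If $\ell_i>0$, form the point $(X_i,\Gamma_i/\ell_i)$.
3. If some of these points lie in $(A_t\times[0,\Lambda])\setminus E_{t-1}$, let $(x_t,s_t)$ be the one with the smallest second coordinate. Set $G_{t+1}=G_t\cap\{g(x_t,\cdot)\le\tau/2\}$.
4. Otherwise, record $\theta_t$, put $s_t=\Lambda$, and set $G_{t+1}=G_t\cap\{c_\tau\le c_\tau(\theta_t)\}$.
5. Set $E_t=E_{t-1}\cup(A_t\times[0,s_t])$.

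Output the recorded point with the smallest value of $c_\tau$, if there is one.

**Algorithm 2 (Repetition and validation).** Run $R=\lceil6e^{\Lambda p}/\omega\rceil$ independent trials. For each output $\tilde\theta$, estimate $\pi(\tilde\theta,\tau)$ by the median of $\lceil C\log(2R)\rceil$ batch means, each using $\lceil8\kappa^2/\zeta^2\rceil$ calls. Among the outputs whose estimate is at most $(1-\zeta)\alpha p$, return one of least cost $c$.

### 4.2 Theoretical Results

Define

$$\beta_r=\Big(1+\frac1{\gamma(\alpha-1)}\Big)^\gamma,\qquad\text{so that}\qquad \beta_\infty=\beta,\quad \beta_2=\beta+\frac1{4(\alpha-1)^2}.$$

**Theorem 1 (Black-box conversion).** *Under Assumptions 1 and 2, with probability at least $2/3$, Algorithm 2 returns an $(\alpha,\tau)$-solution within*

$$C\,\kappa^2d^5\beta^4\log^4(2\beta/\tau)\;\beta_r^{\,d}$$

*calls. In particular, this quantity bounds $N^*$.*

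For fixed $d$, $\alpha$ and $\tau$, the bound is $O(\kappa^2)$. Bounded relative error in estimation thus gives a bounded sample size for global optimization as $p\to0$. Likewise, $\kappa=p^{-o(1)}$ gives a sample size of $p^{-o(1)}$. No continuity of the sampler in $\theta$ is needed, and no starting point has to be supplied.

## 5. Lower Bounds

The hard instances encode a guessing game. A vector $y$ of nonnegative integers with coordinate sum $|y|=k$ is hidden. The player must name a vector $z$ with $z\ge y$ coordinatewise and $|z|\le\alpha k$.

**Lemma 1.** *For every $d\ge1$ and $\alpha>1$, there are an integer $0\le k\le2\beta d^2$ and a distribution $\nu$ on $\{y\in\mathbb Z_+^d:|y|=k\}$ such that*

$$\nu(y\le z)\le12d^2\beta^{1-d}\quad\text{for all }z\in\mathbb Z_+^d\text{ with }|z|\le\alpha k.$$

We realize this game with linear constraints, in such a way that each call is worth at most three guesses.

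**Theorem 2 (Linear losses).** *Let $\Theta=\{\theta\ge0:\sum_i\theta_i\le1\}$ and $c=0$. Suppose that an algorithm with budget $N$ finds an $(\alpha,\tau)$-solution with probability at least $2/3$ on all instances with affine $g(x,\cdot)$ that satisfy Assumptions 1 and 2 with $r=\infty$ and $\kappa=2$.*

*(i) If $p\le(3\beta d^3)^{-d}/(4\alpha)$ and $\tau<(3d)^{-3\beta d^2}$, then*

$$N+1\ge\frac{\beta^{d-1}}{54d^2}.$$

*(ii) If $p\le4^{-d-1}/\alpha$ and $\tau<1/(9d^2)$, then $N+1\ge e^{d/(e\alpha)}/13$.*

Part (i) matches Theorem 1 up to polynomial factors when $r=\infty$ and $\kappa\ge2$. Part (ii) shows that exponential growth persists at an inverse-polynomial tolerance.

The next result covers every $p$ and allows exact probabilities, at the price of nonlinear losses and a subexponential factor.

**Theorem 3 (Zero-variance samplers).** *There is a universal constant $C_0$ with the following property. Let $\tau\le\exp(-C_0\beta^2d^4)$. If an algorithm with budget $N$ and the zero-variance black box finds an $(\alpha,\tau)$-solution with probability at least $2/3$ on all instances satisfying Assumption 1, then*

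$$N+1\ge\frac1{12d}\min\Big\{\frac1{\alpha p},\ \beta^d(\beta d)^{-7\sqrt d}\Big\}.$$

Combining Theorems 1 and 3 with Proposition 1 gives the exact exponential rate.

**Corollary 1.** *Fix $\alpha>1$, $\lambda>0$, $\kappa\ge1$ and $r=\infty$. For $p=e^{-\lambda d}$ and $\tau=\exp(-C_0\beta^2d^4)$,*

$$\lim_{d\to\infty}\frac{\log N^*}{d}=\min\Big\{\log\frac{\alpha}{\alpha-1},\ \lambda\Big\}.$$

Since $1/\alpha\le\log\beta\le\log\beta_r\le1/(\alpha-1)$, Theorems 1 and 2(i) also identify the risk inflation that a polynomial budget requires. This conclusion needs only a second moment bound.

**Corollary 2.** *Fix $r\in[2,\infty]$ and $\kappa\ge2$. Let $\alpha=\alpha_d\ge2$, $p\le(6d^3)^{-d}/(4\alpha)$ and $\tau=(3d)^{-7d^2}$. Then, as $d\to\infty$,*

$$\frac d\alpha-O(\log d)\le\log(N^*+1)\le\frac d{\alpha-1}+O(\log d).$$

*Hence $N^*$ is polynomially bounded in $d$ if and only if $\alpha=\Omega(d/\log d)$.*

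## 6. Examples

### 6.1 Samplers with Bounded Likelihood Ratios

Consider the event $\{Z>u\}$ for a standard normal $Z$. For $u\ge0$, shifting the mean to $u$ gives $\ell\le e^{-u^2/2}\le C(1+u)P(Z>u)$. Use no shift when $u<0$, and cap the shift at $\sqrt{2\log(1/p)}$, beyond which $\ell\le p$. The weight bound in Assumption 2 then holds with $r=\infty$ and $\kappa=O(1+\sqrt{\log(1/p)})$.

Next consider a union $A$ of events $A_1,\dots,A_J$ with known probabilities. Mix their conditional distributions in proportion to these probabilities, as in Owen et al. (2019). Then $\ell\le\sum_jP(A_j)\le JP(A)$, so the bound holds with $r=\infty$ and $\kappa=J$.

### 6.2 VaR of a Financial Portfolio

An affine function on the simplex of Theorem 2 is the loss of a long-only portfolio of $d+1$ assets. In the instances used to prove that theorem, asset losses lie in $[-1,1]$ and $\min_\theta\mathrm{VaR}_p(\theta)\le0$. Any portfolio with

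$$\mathrm{VaR}_{\alpha p}(\hat\theta)\le\min_\theta\mathrm{VaR}_p(\theta)+\tau$$

is therefore an $(\alpha,\tau)$-solution, so the lower bounds apply to VaR minimization. Theorem 1 applies through Example 1.

For instance, suppose that the tail level may be doubled, so that $\alpha=2$, and that $p$ and $\tau$ are as in Theorem 2(i). With bounded likelihood ratios, the worst-case cost is $2^d$ calls, up to polynomial factors. With bounded relative variance, it lies between $2^d$ and $2.25^d$, up to such factors.

## 7. Conclusion

For convex Lipschitz losses, efficient importance samplers can be converted into a global optimizer for chance constraints and quantiles. With bounded likelihood ratios and small $p$ and $\tau$, the price is $(\alpha/(\alpha-1))^d$ calls up to polynomial factors, and no form of adaptation reduces it.

The results have three limitations. They count simulation calls and do not address the cost of computing centroids. The lower bounds use specially constructed discrete distributions, so structured models may be much easier. Finally, for fixed $\alpha$ under a second moment bound alone, we do not know where the true base lies between $\beta$ and $\beta_2$.

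# Appendices

## A. Proofs of the Upper Bounds

We use two published results.

**Grünbaum (1960).** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Campi and Garatti (2008, Theorem 1).** Minimize a linear function over a closed convex subset of $\mathbb R^D$, subject to $j$ i.i.d. closed convex constraints. Suppose that every finite collection of constraints gives a feasible set with nonempty interior and a unique minimizer. Let $V$ be the probability that a fresh constraint excludes the minimizer. Then

$$\Pr(V\le\epsilon)\ge\Pr(\mathrm{Bin}(j,\epsilon)\ge D),\qquad 0<\epsilon<1.$$

The same inequality therefore holds in any dimension below $D$.

Let $A^*=A(\theta^*,0)$, so that $P(A^*)\le p$. Let $P^\circ$ be the restriction of $P$ to $\mathcal X\setminus A^*$, without normalization. Put $\mu=P^\circ\times\mathrm{Leb}$ on $\mathcal X\times[0,\Lambda]$, and

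$$v=(\alpha-1)p\Big(1-\frac1{2D}\Big),\qquad\text{so that}\qquad p+v=(1-2\zeta)\alpha p.$$

Call a decision $\theta$ *good* if $c(\theta)\le c^*+\tau$ and $\pi(\theta,\tau)\le p+v$. The definitions of $\xi$ and $\Lambda$ give

$$\Lambda p=\gamma(1-\xi)D\le2D.\tag{A.1}$$

### A.1 A Trial on a Complete Scenario Program

Let $\Pi$ be a Poisson process with intensity $\mu$. The *exact run* is Algorithm 1 with $(x_t,s_t)$ chosen as the earliest point of $\Pi$ in $A_t\times[0,\Lambda]$. If there is no such point, it takes Step 4.

**Lemma A.1.** *The exact run outputs a good decision with probability at least $\omega$.*

*Proof.* Let $Z$ be the set of $\theta\in\Theta$ with $g(x,\theta)\le\tau/2$ for all $(x,s)\in\Pi$. Every such $x$ satisfies $g(x,\theta^*)\le0$. By Assumption 1,

$$Z\supseteq\theta^*+(\tau/4)(\Theta-\theta^*).\tag{A.2}$$

Let $\theta_\Pi$ be the unique minimizer of $c_\tau$ on $Z$.

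*Risk of $\theta_\Pi$.* Write this minimization in epigraph form, with at most $D$ variables. By (A.2), the hypotheses of Campi and Garatti hold. Apply their bound to the normalized measure $P^\circ/P^\circ(\mathcal X)$ with $\epsilon=v/P^\circ(\mathcal X)$. This is below one because $\alpha p<1$. Averaging over the Poisson number of scenarios gives

$$\Pr\big(P^\circ(A(\theta_\Pi,\tau/2))\le v\big)\ge\Pr(\mathrm{Poi}(\Lambda v)\ge D)\ge\frac{e^{-\Lambda v}(\Lambda v)^D}{D!}\ge\omega.\tag{A.3}$$

The last step uses $\Lambda v=\xi D(1-1/(2D))$, $(1-1/(2D))^D\ge1/2$ and $D!\le e\sqrt D(D/e)^D$.

*Accuracy of the run.* Each $G_{t+1}$ is convex and does not have $\theta_t$ in its interior. For Step 4 this follows from strict convexity of $c_\tau$. By Grünbaum's inequality, the final set has volume at most

$$(1-1/e)^T\mathrm{vol}(\Theta)<(\tau^4/96)^d\,\mathrm{vol}(\Theta).$$

By (A.2), the set $\theta_\Pi+(\tau^3/24)(Z-\theta_\Pi)$ has larger volume, so one of its points is removed during the run. That point lies in $Z$, and can be removed only in Step 4.

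All recorded points lie in $Z$, and $c_\tau$ varies by at most 3 on $\Theta$. Hence the output $\tilde\theta$ exists and satisfies

$$\frac\tau2\|\tilde\theta-\theta_\Pi\|^2\le c_\tau(\tilde\theta)-c_\tau(\theta_\Pi)\le\frac{\tau^3}8,$$

where the first inequality is strong convexity. Thus $\|\tilde\theta-\theta_\Pi\|\le\tau/2$, which gives $A(\tilde\theta,\tau)\subseteq A(\theta_\Pi,\tau/2)$. Also,

$$c(\tilde\theta)\le c_\tau(\theta^*)+\tau^3/8\le c^*+\tau.$$

Since $P(A^*)\le p$, the output is good on the event in (A.3). ∎

### A.2 A Trial with the Black Box

**Lemma A.2.** *Algorithm 1 outputs a good decision with probability at least $e^{-\Lambda p}\omega/2$.*

*Proof.* Define the *ideal run* by two changes to Step 2: generate $\{\Gamma_i\}$ on all of $[0,\infty)$, and ignore points with $X_i\in A^*$. We first analyze this run and then couple Algorithm 1 to it.

*Step 1: The ideal run has the law of the exact run.* Given the past, the triples $(X_i,\ell_i,\Gamma_i)$ form a Poisson process. By Assumption 2, the expected number of points $(X_i,\Gamma_i/\ell_i)$ in $S\times[0,s]$ is $sP(S\cap A_t)$. The ideal run therefore selects the earliest point of a fresh Poisson process with intensity $\mu$ on $(A_t\times[0,\Lambda])\setminus E_{t-1}$.

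In the exact run, the only points of $\Pi$ in $E_{t-1}$ are those selected earlier. None of them is violated by $\theta_t$, because $\theta_t\in G_t$. Moreover, given the past, $\Pi$ is Poisson with intensity $\mu$ outside $E_{t-1}$. This follows by induction from the strong Markov property, since each step scans a region determined by the past, in increasing time, up to its first point. The two runs thus have the same transition law.

By Lemma A.1, the ideal output is good with probability at least $\omega$.

*Step 2: The ideal run rarely selects a point with $\Gamma_i>n$.* Given the past, $\mu(E_t\setminus E_{t-1})$ is stochastically dominated by a standard exponential variable. If $E$ is the final inspected set, then $\mathbb Ee^{\mu(E)/2}\le2^T$. Markov's inequality gives

$$\Pr(\mu(E)>W-2D)\le\omega/4.$$

Outside this event, (A.1) shows that for every $t$,

$$s_t\max\{P(A_t),p\}\le s_tP^\circ(A_t)+\Lambda p\le W.$$

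That is, $s_t\le\bar s_t:=W/\max\{P(A_t),p\}$, and $\bar s_t$ is determined by the past.

The conditional expected number of indices with $\Gamma_i>n$ and $\Gamma_i/\ell_i\le\bar s_t$ is $\mathbb E(\bar s_t\ell-n)_+$. For $r=\infty$ this is zero, since $n=\kappa W$. For finite $r$,

$$\mathbb E(\bar s_t\ell-n)_+\le\frac{(\kappa W)^r}{n^{r-1}}=\frac\omega{4T}.$$

Summing over $t$ shows that, with probability at least $\omega/2$, the ideal output is good and every selected point has $\Gamma_i\le n$. Call this event $\mathcal G$.

*Step 3: Restoring the scenarios in $A^*$.* Condition on all triples with $X_i\notin A^*$, over all steps of the ideal run. They determine that run and the event $\mathcal G$. The ignored points at the different steps are conditionally independent Poisson processes.

The sets $E_t\setminus E_{t-1}$ are disjoint subsets of $\mathcal X\times[0,\Lambda]$. Hence the conditional probability that, for every $t$, no ignored point of step $t$ falls in $E_t\setminus E_{t-1}$ is at least $e^{-\Lambda P(A^*)}\ge e^{-\Lambda p}$.

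Let Algorithm 1 use the same triples, restricted to $\Gamma_i\le n$, for as long as it agrees with the ideal run. On the intersection of $\mathcal G$ and the event just described, induction shows that the runs agree at every step. This intersection has probability at least $e^{-\Lambda p}\omega/2$. ∎

### A.3 Proof of Theorem 1

By Lemma A.2, some trial has a good output with probability at least $1-e^{-3}$.

Consider the test of an output with $f=\pi(\tilde\theta,\tau)$. A batch mean has expectation $f$ and variance at most $\zeta^2\max\{f,p\}^2/8$. If $f\le(1-2\zeta)\alpha p$ or $f>\alpha p$, the threshold $(1-\zeta)\alpha p$ is at distance at least $\zeta\max\{f,p\}$ from $f$. By Chebyshev's inequality, each batch falls on the wrong side with probability at most $1/8$. By Hoeffding's inequality, the median does so with probability at most $1/(20R)$.

Therefore, with probability at least $1-e^{-3}-1/20$, a good output is accepted and no output with $f>\alpha p$ is accepted. The cheapest accepted output is then an $(\alpha,\tau)$-solution.

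It remains to count calls. By (A.1) and the identity $\xi^{-\gamma}=\beta_r$,

$$e^{\Lambda p}\omega^{-\gamma}=(2e\sqrt D)^\gamma\beta_r^D.$$

Put $\mathcal L=\log(2\beta/\tau)$. Since $\xi\ge1/\beta$, both $T$ and $W$ are at most $Cd\mathcal L$. Also $1\le\gamma\le2$ and $\beta_r\le\beta^2$. The expected number of calls in the trials is at most

$$RTn\le Ce^{\Lambda p}\omega^{-\gamma}(\kappa WT)^\gamma\le C\kappa^2d^5\beta^2\mathcal L^4\beta_r^d.$$

Since $R\le Cd\beta_r^D$, the tests use at most $C\kappa^2d^4\beta^4\mathcal L\beta_r^d$ calls. Stopping at twenty times the sum of these bounds adds at most $1/20$ to the failure probability. ∎

### A.4 Proof of Proposition 1

Draw $X_1,\dots,X_N$ from $P$. For an index set $S$, let $\theta_S$ minimize $c_\tau$ on $\Theta$ subject to $g(X_i,\cdot)\le0$ for $i\in S$, whenever this is feasible. Among the $\theta_S$ with $|S|\le d$ that violate at most $N(1+\alpha)p/2$ sampled constraints, return the cheapest.

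By Chebyshev's inequality, $\theta^*$ violates at most this many constraints, except with probability $4\beta^2/(N\alpha p)$. Let $I$ index the constraints that $\theta^*$ satisfies. Apply Helly's theorem to the sets $\Theta\cap\{g(X_i,\cdot)\le0\}$, $i\in I$, together with $\Theta\cap\{c_\tau<c_\tau(\theta_I)\}$. It gives $\theta_I=\theta_S$ for some $S\subseteq I$ with $|S|\le d$. This candidate violates no more sampled constraints than $\theta^*$ does, and costs at most $c^*+\tau/2$.

For each fixed $S$, the other samples are independent of $\theta_S$. If $N\ge4\beta d$, Chernoff's bound shows that $\theta_S$ is accepted while $\pi(\theta_S,0)>\alpha p$ with probability at most $\exp(-N\alpha p/(C\beta^2))$. A union bound over at most $(N+1)^d$ index sets completes the proof. ∎

## B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

Put $\eta=1/(\alpha d)$, $a=e^{-(\alpha-1)\eta}$, $b=e^{-\alpha\eta}$ and $\rho=(1-a)/(1-b)$. Let $Y_1,\dots,Y_d$ be independent, with

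$$\Pr(Y_i=0)=\rho,\qquad\Pr(Y_i=j)=\rho(a-b)a^{j-1}\quad(j\ge1).$$

These probabilities sum to one. For every integer $t\ge0$, a telescoping sum gives

$$\mathbb E\big[b^{-Y_i}\mathbf 1\{Y_i\le t\}\big]=\rho(a/b)^t=\rho e^{\eta t}.$$

Consequently, for every $k$ and every $z$ with $|z|\le\alpha k$,

$$\Pr(Y\le z,\ |Y|=k)\le b^k\rho^de^{\eta|z|}\le\rho^d\le2\beta^{-d}.\tag{B.1}$$

The last inequality uses $1-a\le1/(\beta d)$ and $1-b\ge d^{-1}(1-1/(2d))$.

Since $1-\rho\le a$, we have $\Pr(Y_i\ge j)\le a^j$, and so $\mathbb EY_i\le a/(1-a)\le\beta d$. By Markov's inequality, $\Pr(|Y|\le2\beta d^2)\ge1/2$. There are at most $3\beta d^2$ integers in $[0,2\beta d^2]$. One of them, say $k$, has $\Pr(|Y|=k)\ge1/(6\beta d^2)$. Take $\nu$ to be the law of $Y$ given $|Y|=k$, and apply (B.1). ∎

We call a vector $z\in\mathbb Z_+^d$ with $|z|\le m:=\lfloor\alpha k\rfloor$ a *guess*. Suppose that the bound in Lemma 1 is below one. Then $k\ge1$. Moreover $\alpha<d$, because $\log12<(d-1)\log\beta\le(d-1)/(\alpha-1)$. In this case the number of guesses satisfies

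$$\binom{m+d}d\le(m+1)^d\le(3\beta d^3)^d.\tag{B.2}$$

### B.2 Hiding Deleted Scenarios

Let $\bar P$ be a finite measure on a finite set $\mathcal X$. Let $\mathcal R\subset\mathcal X$ be a random set with $\bar P(\mathcal X\setminus\mathcal R)=1$, and let $P_{\mathcal R}$ be the restriction of $\bar P$ to $\mathcal X\setminus\mathcal R$. The objects $\Theta$, $c$ and $g$ do not depend on $\mathcal R$.

**Lemma B.1.** *Suppose that each $x$ belongs to $\mathcal R$ with probability at most $q$. Suppose also that each $\theta$ is an $(\alpha,\tau)$-solution under $P_{\mathcal R}$ with probability at most $q$. Success probabilities below are averaged over $\mathcal R$.*

*(i) There are black boxes with $r=\infty$ and $\kappa=2$ for which every algorithm with budget $N$ succeeds with probability at most $(3N+1)q$.*

*(ii) Suppose that every event $A(\theta,u)\ne\mathcal X$ contains at most $J$ scenarios that can belong to $\mathcal R$, where $J\ge1$. With the zero-variance black box, every algorithm with budget $N$ succeeds with probability at most $(JN+1)q$.*

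*Proof.* Define a reference run that is independent of $\mathcal R$. A call with event $A$ returns $X\sim\bar P(\cdot\mid A)$ and $\ell=\bar P(A)$. If $\bar P(A)=0$, it returns a fixed scenario with weight zero, as do all the black boxes below. A crude draw returns $X\sim\bar P/\bar P(\mathcal X)$.

A true crude draw can be generated by repeating the reference draw until $X\notin\mathcal R$. The two agree unless the first draw lies in $\mathcal R$.

(i) Call $A$ *exceptional* if $\bar P(A\cap\mathcal R)>\bar P(A)/2$. For exceptional events, use the zero-variance sampler. For the others, draw $X\sim\bar P(\cdot\mid A)$ and report

$$\ell=\bar P(A)\mathbf 1\{X\notin\mathcal R\}.$$

This is the correct likelihood ratio on $A$, and it is at most $2P_{\mathcal R}(A)$.

The true run can be coupled to agree with the reference run until an event is exceptional or a reference draw lies in $\mathcal R$. Condition on the whole reference run. At each call, Markov's inequality bounds the probability of the first possibility by $2q$, and the second has probability at most $q$. The reference output is a solution with probability at most $q$. A union bound proves (i).

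(ii) Treat calls with $A=\mathcal X$ as crude draws of weight one, in both runs. Every other call can be given the same answer in both runs unless $A\cap\mathcal R\ne\emptyset$. Given the reference run, this has probability at most $Jq$. The same union bound proves (ii). ∎

### B.3 Proof of Theorem 2

We give one construction for both parts. Let $1\le h\le k$, and let $\nu$ be a distribution on $\{y\in\{0,\dots,h\}^d:|y|=k\}$ with $\nu(y\le z)\le q$ for every guess $z$. Put $B=3d$, and assume that

$$\tau<B^{-h-1},\qquad4\alpha p\binom{m+d}d\le1.\tag{B.3}$$

*The instances.* There are three kinds of scenarios.

- A *level* $(i,j)$, for $1\le i\le d$ and $0\le j\le h$, has mass $p/k$ and loss $\theta_i-B^{j-h-1}$.
- Each guess $z$ is a scenario of mass $2\alpha p$, with loss
$$g(z,\theta)=3B^{-h-1}-\frac1d\sum_{i=1}^d\theta_iB^{-z_i}.$$
- A null scenario has loss zero.

All these losses are affine and 1-Lipschitz. Draw $y\sim\nu$, and let $\mathcal R$ consist of the guesses $z\ge y$. Their number is $\binom{m-k+d}d$, which does not depend on $y$.

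The levels have total mass at most $2dp$, so (B.3) bounds the total mass of levels and guesses by one. We can therefore choose the null mass, independently of $y$, so that $\bar P(\mathcal X\setminus\mathcal R)=1$.

*Each instance is feasible.* Define $\theta^y_i=B^{y_i-h-1}$. The coordinates sum to at most $d/B<1$, so $\theta^y\in\Theta$. The levels with positive loss at $\theta^y$ are exactly those with $j<y_i$, and their total mass is $p$.

An undeleted guess $z$ has $y_i\ge z_i+1$ for some $i$. Hence $g(z,\theta^y)\le3B^{-h-1}-B^{-h}/d=0$. It follows that $\pi(\theta^y,0)=p$.

*A solution names a winning guess.* For $\theta\in\Theta$, let $z_i(\theta)$ count the levels $(i,j)$ whose loss exceeds $\tau$. Then

$$\theta_i\le2B^{z_i(\theta)-h-1}.\tag{B.4}$$

Indeed, if $z_i(\theta)\le h$, the level $(i,z_i(\theta))$ has loss at most $\tau\le B^{-h-1}$. If $z_i(\theta)=h+1$, the bound follows from $\theta_i\le1$.

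Suppose that $\pi(\theta,\tau)\le\alpha p$. Then $|z(\theta)|\le\alpha k$, so $z(\theta)$ is a guess. By (B.4),

$$g(z(\theta),\theta)\ge B^{-h-1}>\tau.$$

This scenario has mass $2\alpha p$ unless it was deleted. Thus $z(\theta)\ge y$, which for fixed $\theta$ has probability at most $q$.

Both hypotheses of Lemma B.1 hold. Its first part gives $(3N+1)q\ge2/3$, and therefore

$$N+1\ge\frac2{9q}.\tag{B.5}$$

*Part (i).* Put $q=12d^2\beta^{1-d}$. If $q\ge1$, the claim is trivial. Otherwise take $k$ and $\nu$ from Lemma 1, and set $h=k$. The bound $k+1\le3\beta d^2$ and (B.2) imply (B.3). Now apply (B.5).

*Part (ii).* Put $k=\lfloor d/(e\alpha)\rfloor$. The claim is trivial if $k=0$. Otherwise set $h=1$, and let $\nu$ be uniform on the zero-one vectors with $k$ ones. A guess has at most $m\le d/e$ nonzero coordinates, so $\nu(y\le z)\le(m/d)^k\le e^{-k}$. Since $\binom{m+d}d\le4^d$, condition (B.3) holds. Apply (B.5) with $q=e^{-k}$, and use $2/(9e)>1/13$. ∎

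### B.4 Proof of Theorem 3

Exact probabilities could reveal $y$ in the preceding construction. We modify it so that only one scenario is deleted, and so that each call involves few of the scenarios that might be deleted.

Put

$$M=\Big\lfloor\min\Big\{\frac1{4\alpha p},\ \beta^d(\beta d)^{-7\sqrt d}\Big\}\Big\rfloor.$$

If $M\le d+1$, the claimed lower bound is at most one. Assume therefore that $M\ge d+2$, which forces $d\ge50$. Let $L=\lceil\sqrt d\rceil$ and $d_0=d-2L$.

*A code.* Apply Lemma 1 in dimension $d_0$ to obtain $k$, $\nu$ and $q_0=12d_0^2\beta^{1-d_0}$. The definition of $M$ gives

$$Mq_0(3\beta d^3)^{\sqrt d}\le12d^2\beta^{2L+1}(3\beta d^3)^{\sqrt d}(\beta d)^{-7\sqrt d}<1.$$

In particular $q_0<1$, so $k\ge1$ and (B.2) applies in dimension $d_0$.

Draw $y^1,\dots,y^M$ independently from $\nu$. The probability that some guess dominates $y^s$ for more than $L$ indices $s$ is at most

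$$(3\beta d^3)^d(Mq_0)^{L+1}<1.$$

Fix a realization in which no guess does so.

*The instances.* Put $H=(3M)^{2L}$ and $B=8LdH$. For $s=1,\dots,M$, define

$$\theta^s=\Big(B^{y^s_1-k-1},\dots,B^{y^s_{d_0}-k-1},\ \frac sM,\Big(\frac sM\Big)^2,\dots,\Big(\frac sM\Big)^{2L}\Big)\in[0,1]^d.$$

Let $\Theta$ be the convex hull of these points, and let $\Theta_{-s}$ be the convex hull of all of them except $\theta^s$. Set $c=0$.

We work in these coordinates with tolerance $\tau'=\sqrt d\,\tau$. Dividing decisions and losses by $\sqrt d$ restores the normalization of Assumption 1. Since $M\le\beta^d$ and $k\le2\beta d^2$, a large enough $C_0$ ensures that $\tau'\le B^{-k-1}$.

There are again three kinds of scenarios.

- A level $(i,j)$, for $1\le i\le d_0$ and $0\le j\le k$, has mass $p/k$ and loss $(\theta_i-B^{j-k-1})_+$.
- Each index $s\in\{1,\dots,M\}$ is a scenario of mass $2\alpha p$, with loss $\operatorname{dist}(\theta,\Theta_{-s})$.
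- A null scenario has loss zero.

All losses are nonnegative, convex and 1-Lipschitz. The indices have total mass $2\alpha pM\le1/2$. The levels have total mass at most $2dp\le1/2$, since $d\le M$.

Let $\mathcal R$ consist of one uniformly random index, and choose the null mass so that $P_{\mathcal R}$ is a probability measure. If $s$ is deleted, exactly $k$ levels and no remaining index have positive loss at $\theta^s$. The instance is therefore feasible.

*A decision solves at most one instance.* Suppose that $\theta$ solves some instance. As in (B.4), the levels with loss above $\tau'$ define a guess $z$ with $\theta_i\le2B^{z_i-k-1}$ for all $i\le d_0$. Let $I=\{s:y^s\le z\}$, so that $|I|\le L$.

Write $\theta=\sum_sw_s\theta^s$ as a convex combination. The linear function $\sum_{i\le d_0}\theta_iB^{k+1-z_i}$ is at most $2d$ at $\theta$. It is nonnegative at every $\theta^s$, and at least $B$ when $s\notin I$. Hence

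$$\sum_{s\notin I}w_s\le2d/B\le1/2,$$

and some $s_0\in I$ has $w_{s_0}\ge1/(2L)$.

Consider the polynomial

$$\phi(s)=\big((s-s_0)^2-1\big)\prod_{j\in I\setminus\{s_0\}}(s-j)^2.$$

It has degree at most $2L$ and satisfies $\phi(s_0)\le-1$. It vanishes on $I\setminus\{s_0\}$ and is nonnegative at every integer other than $s_0$. As a polynomial in $s/M$, the absolute values of its coefficients sum to at most $H$, because each linear factor contributes a factor of at most $3M$.

Using the last $2L$ coordinates, we obtain an affine function $\Phi$ with $\Phi(\theta^s)=\phi(s)$ for all $s$. It is $H$-Lipschitz and bounded by $H$ on $[0,1]^d$. It is nonnegative on $\Theta_{-s_0}$, whereas

$$\Phi(\theta)\le-\frac1{2L}+\frac{2dH}B=-\frac1{4L}.$$

Thus $\operatorname{dist}(\theta,\Theta_{-s_0})\ge1/(4LH)>\tau'$. The scenario $s_0$ has mass $2\alpha p$, so $\theta$ can solve only the instance in which $s_0$ is deleted.

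*A call involves few indices.* If $u<0$, then $A(\theta,u)=\mathcal X$. If $u\ge0$, an index $s$ belongs to $A(\theta,u)$ only when $\theta\notin\Theta_{-s}$. By Carathéodory's theorem, $\theta$ is a convex combination of at most $d+1$ of the points $\theta^s$. It therefore belongs to $\Theta_{-s}$ for all but at most $d+1$ indices.

Lemma B.1(ii) now applies with $q=1/M$ and $J=d+1$. It yields

$$N+1\ge\frac{2M}{3(d+1)}\ge\frac1{12d}\min\Big\{\frac1{\alpha p},\ \beta^d(\beta d)^{-7\sqrt d}\Big\}.\qquad∎$$
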